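\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Poly}{\mathbb{P}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\facets}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GNT}{\Gamma_{\tilde N}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A short analysis of the MCS preconditioner]{A short analysis of the conforming auxiliary space preconditioner for the mass conserving mixed stress method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kogler, Lederer and Sch\"oberl bounded the condition number of their auxiliary space preconditioner for the mass conserving mixed stress (MCS) method by a multiple of $\gamma(\log k)^3$. Here $k\ge2$ is the polynomial degree and $\gamma$ compares the condensed MCS norm with a hybrid discontinuous Galerkin norm. We give a short proof in the same setting, that of shape regular, quasi-uniform simplicial meshes in two or three dimensions and constant viscosity. It improves the bound to $\gamma(\log k)^2$. The condensed energy is represented by a divergence-free polynomial stress, so that facets can be separated by a cutoff function and an integration by parts. No polynomial extension operator is needed.
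\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope and let $\nu>0$ be constant. We consider the Stokes problem
\[
  \sigma=-\nu\eps(u),\qquad \div\sigma+\nabla p=f,\qquad \div u=0\qquad\text{in }\Omega,
\]
where $\eps(u)$ is the symmetric gradient. The boundary has three parts. On $\Gamma_D$, which has positive measure, $u=0$. On $\Gamma_N$ the traction $(\sigma+pI)n$ vanishes. On $\GNT$ the normal traction and the tangential velocity vanish.

The mass conserving mixed stress (MCS) method \cite{GLS1,GLS2} approximates $u$ in $H(\div)$. In its hybridized form the stress can be eliminated locally, which leaves a positive definite velocity block $A$. Eliminating the interior velocities as well leaves an operator $A^\partial$ on the facets. Kogler, Lederer and Sch\"oberl \cite{KLS} precondition $A^\partial$ by a Block-Jacobi smoother with one block per facet, together with a solver for continuous piecewise linear functions. Their main result \cite[Theorem 3]{KLS} bounds the condition number by a multiple of $\gamma(\log k)^3$ for degrees $k\ge2$. The constant $\gamma$, recalled in \eqref{eq:gamma}, relates $A^\partial$ to a hybrid discontinuous Galerkin (HDG) norm.

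Their proof, the only one we know of, extends the analysis of scalar HDG methods by Sch\"oberl and Lehrenfeld \cite{SL}. It bounds the energy of the data on a single facet by constructing a polynomial velocity with these data. This takes the $H^1$ and $H(\div)$ polynomial extensions of \cite{DGS}, an operator from \cite{SL} that removes edge values, and an inverse estimate between $H^{1/2}_{00}$ and $H^{1/2}$. Low and high order components are then treated separately.

We construct no such velocity. We show instead that the discrete stress of an energy minimizing velocity becomes divergence-free after adding an explicit multiple of the identity (Lemma~\ref{lem:stress}). A divergence-free stress can be tested with any $H^1$ function, so a cutoff that destroys the polynomial structure does no harm. This gives the theorem of \cite{KLS}, for the same preconditioner and the same $\gamma$, with $(\log k)^2$ in place of $(\log k)^3$. The only $k$-dependent estimate that we quote is the inverse trace inequality.

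The other ingredients have well known origins. For hybridized mixed methods for the Poisson problem, the description of the condensed energy by local fluxes and its use in preconditioning are due to Gopalakrishnan and Cockburn \cite{G,CG}. Facet cutoff functions are a classical tool in substructuring \cite[Chapter 4]{TW}. Wohlmuth, Toselli and Widlund \cite{WTW} used them to restrict lowest order normal traces to a face at logarithmic cost, and Heuer \cite{H} studied related splittings in $H^{-1/2}$ for the $p$-version. Lemma~\ref{lem:facet} is an estimate of this kind, which we prove directly. The coarse function comes from element-wise rigid motions, in the spirit of Brenner \cite{B} and \cite[Appendix A]{KLS}. We take definitions from \cite{KLS}, but none of its results.

\subsection*{Outline}
Sections~\ref{sec:not} and~\ref{sec:fe} fix notation and spaces and state two technical lemmas, which are proved in the appendices. Section~\ref{sec:mcs} describes the condensed systems and constructs the divergence-free stress. Section~\ref{sec:frame} recalls the fictitious space lemma. The main result, Theorem~\ref{thm:cond}, is proved in Section~\ref{sec:pc}.

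\section{Notation}\label{sec:not}

The symbols $\mathbb M$, $\mathbb D$ and $\mathbb K$ stand for all, the trace-free and the skew-symmetric $d\times d$ matrices. The divergence of a matrix acts on its rows, and $(\nabla v)_{ij}=\partial_jv_i$. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and $\Pi_D^m$ for the $L^2$ projection onto the polynomials $\Poly^m(D)$ of degree at most $m$.

Let $\mesh$ be a conforming, shape regular and quasi-uniform simplicial mesh of size $h$ that resolves the three boundary parts. Its facets form the set $\facets_h$, and those of an element $T$ form $\facets_T$. The unit normal $n$ points outward on $\partial T$. We put $v_n=v\cdot n$, $v_t=v-v_nn$, $\tau_{nt}=(\tau n)_t$ and
\[
  \|v\|_{1,T}^2:=\|\nabla v\|_T^2+h^{-2}\|v\|_T^2 .
\]
Throughout, $k\ge2$. The constants in $\lesssim$ and $\sim$ never depend on $h$, $k$ or $\nu$. Unless stated otherwise, they depend only on the shape regularity and quasi-uniformity of the mesh.

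\section{Finite elements and norms}\label{sec:fe}

The velocity spaces of \cite{KLS} are $\VV_h:=V_h\times\hat V_h$ and $\bar V_h$, where
\begin{align*}
  V_h&:=\{u\in H(\div,\Omega): u|_T\in\Poly^k(T,\R^d)\ \forall T\in\mesh,\ u_n=0\text{ on }\Gamma_D\},\\
  \hat V_h&:=\{\hat u: \hat u|_F\in\Poly^{k-1}(F,\R^d)\ \forall F\in\facets_h,\ \hat u_n=0,\ \hat u=0\text{ on }\Gamma_D\cup\GNT\},\\
  \bar V_h&:=\{\bar u\in H^1(\Omega,\R^d): \bar u|_T\in\Poly^1(T,\R^d)\ \forall T\in\mesh,\ \bar u=0\text{ on }\Gamma_D\}.
\end{align*}
We collect the facet unknowns of $U=(u,\hat u)\in\VV_h$ in the single-valued \emph{trace}
\[
  U_\partial:=u_nn+\hat u,\qquad \Lambda_h:=\{U_\partial:U\in\VV_h\}.
\]
Traces can be prescribed independently on each facet. Thus for $\mu\in\Lambda_h$ the function $\mu^F$, which equals $\mu$ on $F$ and zero on all other facets, is again in $\Lambda_h$. The functions with zero trace form the space $\VV_h^\circ$ of pairs $(v,0)$ where each $v|_T$ is a normal bubble, that is, a member of
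\[
  V^\circ(T):=\{v\in\Poly^k(T,\R^d):v_n=0\text{ on }\partial T\}.
\]
On $F\in\facets_T$ the difference $u|_T-U_\partial=(u|_T-\hat u)_t$ is tangential. We denote its projection by $J_TU:=\Pi_F^{k-1}(u|_T-U_\partial)$. The HDG norm of \cite{KLS} is $\|U\|_{\eps,h}^2:=\sum_{T}\|U\|_{\eps,T}^2$, where
\[
  \|U\|_{\eps,T}^2:=\|\eps(u)\|_T^2+\sum_{F\in\facets_T}\|J_TU\|_{j,F}^2,
  \qquad
  \|g\|_{j,F}:=\sup_{0\ne\phi\in\Poly^k(T,\R^d)}\frac{(g,\phi)_F}{\|\phi\|_T}.
\]
If $\tau\in\Poly^k(T,\mathbb M)$ and $\tau_{nt}$ has degree at most $k-1$ on $F$, the choice $\phi=\pm\tau n$, with $n$ the normal of $F$, gives
\begin{equation}\label{eq:jump}
  |(\tau n,u-U_\partial)_F|=|(\tau n,J_TU)_F|\le\|\tau\|_T\|J_TU\|_{j,F}.
\end{equation}

\subsection{Technical results}

Besides the Sobolev extension and trace theorems on a simplex, we use four standard facts. The first three are the inverse trace inequality \cite{WH}, Korn's inequality on an element (see \cite{B}), and the continuous inf-sup condition for the divergence \cite[Chapter I, \S2]{GR}:
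\begin{alignat}{2}
  \|q\|_F&\lesssim kh^{-1/2}\|q\|_T&&\forall q\in\Poly^k(T),\ F\in\facets_T,\label{eq:inv}\\
  \min_{\eps(r)=0}\|v-r\|_{1,T}&\lesssim\|\eps(v)\|_T&&\forall v\in H^1(T,\R^d),\label{eq:korn}\\
  \|q\|_T&\lesssim\sup_{0\neq v\in H_0^1(T,\R^d)}\frac{(q,\div v)_T}{\|\nabla v\|_T}\qquad&&\forall q\in L^2(T)\text{ with }(q,1)_T=0.\label{eq:necas}
\end{alignat}
The fourth is the unisolvence of the Brezzi--Douglas--Marini element \cite[Section 2.3]{BBF}. Degrees of freedom for $\Poly^k(T,\R^d)$ are given by the normal traces in $\Poly^k(F)$, $F\in\facets_T$, and the moments against the N\'ed\'elec space
\[
  N(T):=\{\psi\in\Poly^{k-1}(T,\R^d):x\cdot\psi\in\Poly^{k-1}(T)\}.
\]
In particular a normal bubble can have arbitrary moments against $N(T)$, so
\begin{equation}\label{eq:bdm}
  \psi\in N(T)\quad\text{and}\quad(\psi,v)_T=0\ \ \forall v\in V^\circ(T)\qquad\Longrightarrow\qquad\psi=0.
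\end{equation}

\subsubsection{Interpolation}
The first lemma supplies the coarse function.

\begin{lemma}\label{lem:coarse}
For every $U=(u,\hat u)\in\VV_h$ there is a $\bar u\in\bar V_h$ with $\bar u_t=0$ on $\GNT$ and
\[
  \|\eps(\bar u)\|_\Omega^2+\sum_{T\in\mesh}\|u-\bar u\|_{1,T}^2\lesssim\|U\|_{\eps,h}^2 .
\]
If $\GNT\ne\emptyset$, the constant may also depend on the angles between the planar pieces of $\GNT$.
\end{lemma}

The proof is in Appendix~\ref{app:interp}.

\subsubsection{Traces on one facet}
The second lemma is the only source of logarithms.

\begin{lemma}\label{lem:facet}
Let $F\in\facets_T$ and let $\phi\in\Poly^k(T,\R^d)$ satisfy $\div\phi=0$. Then
\[
  |(\phi_n,w)_F|\lesssim\log k\,\|\phi\|_T\,\|w\|_{1,T}\qquad\forall w\in H^1(T).
\]
\end{lemma}

The proof is in Appendix~\ref{app:trace}.

\section{The MCS method}\label{sec:mcs}

The local stress and vorticity spaces are
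\[
  \Sigma(T):=\{\tau\in\Poly^k(T,\mathbb D):\tau_{nt}\in\Poly^{k-1}(F,\R^d)\ \forall F\in\facets_T\},
  \qquad W(T):=\Poly^{k-1}(T,\mathbb K).
\]
For any matrix polynomial $\tau$ and $U=(u,\hat u)\in\VV_h$ set
\begin{equation}\label{eq:g}
  g_T(\tau,U):=(\tau n,U_\partial)_{\partial T}-(\div\tau,u)_T=(\tau,\nabla u)_T-(\tau n,u-U_\partial)_{\partial T}.
\end{equation}
Note that $g_T(qI,U)=(q,\div u)_T$ for every scalar polynomial $q$. In the hybridized method of \cite[Section 4]{KLS}, the stress $\sigma_U\in\Sigma(T)$ and the vorticity $\omega_U\in W(T)$ are tied to $U$ by
\[
  \nu^{-1}(\sigma_U,\tau)_T-(\omega_U,\tau)_T=-g_T(\tau,U)\quad\forall\tau\in\Sigma(T),
  \qquad (\sigma_U,\eta)_T=0\quad\forall\eta\in W(T).
\]
Their elimination gives the velocity block $A$, whose energy is
\[
  \|U\|_A^2=\sum_{T\in\mesh}\big(\nu^{-1}\|\sigma_U\|_T^2+\nu d^{-1}\|\div u\|_T^2\big).
\]

\subsection{The condensed energy}

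We combine both terms in one discrete strain. Consider the orthogonal sum
\[
  S(T):=\{\tau\in\Sigma(T):\tau\perp W(T)\}\oplus\Poly^{k-1}(T)I
\]
and define $G_TU\in S(T)$ by $(G_TU,\tau)_T=g_T(\tau,U)$ for all $\tau\in S(T)$. Then $G_TU=-\nu^{-1}\sigma_U+d^{-1}(\div u)I$, so
\[
  \|U\|_A^2=\nu\sum_{T\in\mesh}\|G_TU\|_T^2 .
\]
The skew part of $\nabla u$ lies in $W(T)$ and is orthogonal to $S(T)$. Hence \eqref{eq:g} and \eqref{eq:jump} give
\begin{equation}\label{eq:upper}
  \|G_TU\|_T\le\|\eps(u)\|_T+\sum_{F\in\facets_T}\|J_TU\|_{j,F}\le\sqrt{d+2}\,\|U\|_{\eps,T}.
\end{equation}
The operator $A$ is positive definite; see Remark~\ref{rem:spd}.

\subsection{Static condensation of the interior velocities}

For $\mu\in\Lambda_h$ let $\HH\mu\in\VV_h$ be the function with trace $\mu$ that is $A$-orthogonal to $\VV_h^\circ$. The Schur complement $A^\partial$ and its HDG counterpart are given by
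\[
  \|\mu\|_{A^\partial}:=\|\HH\mu\|_A=\min_{U_\partial=\mu}\|U\|_A,
  \qquad \|\mu\|_{\eps,h,\partial}:=\min_{U_\partial=\mu}\|U\|_{\eps,h}.
\]
The map $\HH$ identifies $\Lambda_h$ with the space of discrete harmonic functions used in \cite{KLS}. As there, $\gamma$ denotes a constant such that
\begin{equation}\label{eq:gamma}
  \nu\|\mu\|_{\eps,h,\partial}^2\le\gamma\|\mu\|_{A^\partial}^2\qquad\forall\mu\in\Lambda_h.
\end{equation}
By \eqref{eq:upper}, $\gamma\ge(d+2)^{-1}$. The next lemma is the key to our proof.

\begin{lemma}\label{lem:stress}
For $\mu\in\Lambda_h$ and $T\in\mesh$ there is a $\sigma\in\Poly^k(T,\mathbb M)$, with $\sigma_{nt}$ of degree at most $k-1$ on each facet, such that
\[
  \div\sigma=0,\qquad\|\sigma\|_T\lesssim\|G_T\HH\mu\|_T,\qquad\|G_T\HH\mu\|_T^2=(\sigma n,\mu)_{\partial T}.
\]
\end{lemma}

\begin{proof}
Write $U=(u,\hat u):=\HH\mu$ and $\tau:=G_TU$. Since $U$ is $A$-orthogonal to $\VV_h^\circ$,
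\[
  0=(\tau,G_T(v,0))_T=g_T(\tau,(v,0))=-(\div\tau,v)_T\qquad\forall v\in V^\circ(T).
\]
Define
\[
  q:=-\tfrac1k\big(x\cdot\div\tau-\Pi_T^{k-1}(x\cdot\div\tau)\big)\in\Poly^k(T),\qquad\sigma:=\tau+qI .
\]
Then $\sigma_{nt}=\tau_{nt}$, and $q$ is orthogonal to $\Poly^{k-1}(T)$. For $v\in V^\circ(T)$ we get $(\nabla q,v)_T=-(q,\div v)_T=0$, so $\div\sigma=\div\tau+\nabla q$ is orthogonal to $V^\circ(T)$. Moreover, both brackets in
\[
  x\cdot\div\sigma=(x\cdot\div\tau+kq)+(x\cdot\nabla q-kq)
\]
have degree at most $k-1$, the first by the choice of $q$ and the second by Euler's identity for homogeneous polynomials. Thus $\div\sigma\in N(T)$, and \eqref{eq:bdm} gives $\div\sigma=0$.

It follows that $(q,\div v)_T=-(\tau,\nabla v)_T$ for $v\in H_0^1(T,\R^d)$. As $q$ has mean zero, \eqref{eq:necas} gives $\|q\|_T\lesssim\|\tau\|_T$, hence $\|\sigma\|_T\lesssim\|\tau\|_T$. Finally $g_T(qI,U)=(q,\div u)_T=0$, so
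\[
  \|\tau\|_T^2=g_T(\tau,U)=g_T(\sigma,U)=(\sigma n,\mu)_{\partial T}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:spd}
It is known that $A$ is definite and that, for each $k$, $\gamma$ can be chosen independently of $h$ and $\nu$. For completeness we recall why, using the splitting of $\mathbb D$ from \cite{GLS1}.

A matrix that has all $d+1$ normals of $T$ as eigenvectors is a multiple of $I$. So the map from $\mathbb D$ to the $nt$-components on the $d+1$ facets is injective, and bijective by dimension. Hence $\mathbb D=\bigoplus_F\mathbb D_F$, where $\mathbb D_F$ consists of the matrices with zero $nt$-component on all facets except $F$.

Suppose $G_TU=0$. Then $\div u=0$, and $g_T(\cdot,U)=(\cdot,\omega)_T$ on $\Sigma(T)$ for some $\omega\in W(T)$. Thus $X:=\nabla u-\omega\in\Poly^{k-1}(T,\mathbb D)$ satisfies $(\tau,X)_T=(\tau_{nt},J_TU)_{\partial T}$ for all $\tau\in\Sigma(T)$. Test with $\tau=\lambda_FP_FX$, where $\lambda_F$ is the barycentric coordinate vanishing on $F$ and $P_F$ is the orthogonal projection onto $\mathbb D_F$. This gives $P_FX=0$ for all $F$, so $X=0$ and $\eps(u)=0$. Testing with $\Poly^{k-1}(T,\mathbb D_F)$ then gives $J_TU=0$.

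So $\|G_TU\|_T$ and $\|U\|_{\eps,T}$ have the same kernel, namely the rigid motions on $T$ with their own traces. The two seminorms scale alike and depend continuously on the vertices of $T$. By compactness they are uniformly equivalent on shape regular elements for fixed $k$. If they vanish on all elements, then $u$ is one rigid motion that is zero on $\Gamma_D$, and $U=0$.
\end{remark}

\section{Preconditioning framework}\label{sec:frame}

We use Nepomnyaschikh's fictitious space lemma, on which the auxiliary space method \cite{X} rests; see \cite[Section 6]{XZ}.

\begin{lemma}\label{lem:fict}
Let $K$ and $\tilde K$ be symmetric positive definite operators on finite dimensional spaces $Y$ and $\tilde Y$, and let $\Pi:\tilde Y\to Y$ be linear. Assume
\begin{enumerate}
\item[(i)] continuity: $\|\Pi\tilde y\|_K^2\le c_0\|\tilde y\|_{\tilde K}^2$ for all $\tilde y\in\tilde Y$;
\item[(ii)] stability: every $y\in Y$ equals $\Pi\tilde y$ for some $\tilde y$ with $\|\tilde y\|_{\tilde K}^2\le c_1\|y\|_K^2$.
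\end{enumerate}
Then $\hat K^{-1}:=\Pi\tilde K^{-1}\Pi^*$ satisfies $c_1^{-1}\hat K\le K\le c_0\hat K$. In particular, the condition number of $\hat K^{-1}K$ is at most $c_0c_1$.
\end{lemma}

\section{Preconditioners for the velocity block}\label{sec:pc}

Like \cite{KLS}, we first take $\GNT=\emptyset$; Section~\ref{sec:bc} removes this assumption. The coarse operator and the embeddings of $\bar V_h$ into $\VV_h$ and $\Lambda_h$ are
\[
  \|\bar u\|_{\bar A}^2:=\nu\|\eps(\bar u)\|_\Omega^2,\qquad E\bar u:=(\bar u,\bar u_t),\qquad E^\partial\bar u:=(E\bar u)_\partial .
\]
Thus $E^\partial\bar u$ is the restriction of $\bar u$ to the facets. Since $J_TE\bar u=0$, the first inequality in \eqref{eq:upper} shows
\begin{equation}\label{eq:embed}
  \|E^\partial\bar u\|_{A^\partial}\le\|E\bar u\|_A\le\|\bar u\|_{\bar A}.
\end{equation}
Let $C$ be a symmetric positive definite operator on $\bar V_h$ with $C\sim\bar A$. From here on, constants may also depend on those in this equivalence.

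The smoother for $A$ has one block $\VV_F$ per facet. It consists of the $U\in\VV_h$ whose trace vanishes off $F$ and for which $u$ vanishes outside the elements adjacent to $F$. The overlapping Block-Jacobi operator $M$ has the norm
\[
  \|U\|_M^2=\min\Big\{\sum_F\|U_F\|_A^2:\ U=\sum_FU_F,\ U_F\in\VV_F\Big\}.
\]

\begin{theorem}\label{thm:full}
Let $k\ge2$, $\GNT=\emptyset$ and $C\sim\bar A$. For $K=A$, $\tilde K=\operatorname{diag}(M,C)$ and $\Pi(U,\bar u)=U+E\bar u$, the conditions of Lemma~\ref{lem:fict} hold with $c_0\lesssim1$ and $c_1\lesssim\gamma(\log k)^2$. Hence $\hat A^{-1}:=M^{-1}+EC^{-1}E^*$ satisfies
\[
  \gamma^{-1}(\log k)^{-2}\hat A\lesssim A\lesssim\hat A .
\]
\end{theorem}

This sharpens \cite[Theorem 2]{KLS}. We deduce it below from the result for $A^\partial$.

\subsection{Preconditioning the condensed system}

The Block-Jacobi operator $M^\partial$ for $A^\partial$, with one block per facet, has the norm
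\[
  \|\mu\|_{M^\partial}^2=\sum_{F\in\facets_h}\|\mu^F\|_{A^\partial}^2 .
\]

\begin{theorem}\label{thm:cond}
Let $k\ge2$, $\GNT=\emptyset$ and $C\sim\bar A$. For $K=A^\partial$, $\tilde K=\operatorname{diag}(M^\partial,C)$ and $\Pi(\mu,\bar u)=\mu+E^\partial\bar u$, the conditions of Lemma~\ref{lem:fict} hold with $c_0\lesssim1$ and $c_1\lesssim\gamma(\log k)^2$. Hence $(\hat A^\partial)^{-1}:=(M^\partial)^{-1}+E^\partial C^{-1}(E^\partial)^*$ satisfies
\[
  \gamma^{-1}(\log k)^{-2}\hat A^\partial\lesssim A^\partial\lesssim\hat A^\partial .
\]
\end{theorem}

\begin{proof}
By the last identity of Lemma~\ref{lem:stress}, $G_T\HH\mu^F=0$ unless $F\in\facets_T$. Each element has $d+1$ facets, so $\|\mu\|_{A^\partial}^2\le(d+1)\|\mu\|_{M^\partial}^2$. Together with \eqref{eq:embed} this proves continuity.

For stability let $\mu\in\Lambda_h$. Choose $U=(u,\hat u)$ with $U_\partial=\mu$ and $\|U\|_{\eps,h}=\|\mu\|_{\eps,h,\partial}$. Take $\bar u$ from Lemma~\ref{lem:coarse} and put $\rho:=\mu-E^\partial\bar u$, so that $\mu=\Pi(\rho,\bar u)$.

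Fix $T$ and $F\in\facets_T$, and let $\sigma$ be the stress that Lemma~\ref{lem:stress} assigns to $\rho^F$. By Lemma~\ref{lem:facet}, applied to each row of $\sigma$, and by \eqref{eq:jump},
\begin{align*}
  \|G_T\HH\rho^F\|_T^2=(\sigma n,\rho)_F&=(\sigma n,u-\bar u)_F-(\sigma n,u-U_\partial)_F\\
  &\lesssim\|\sigma\|_T\big(\log k\,\|u-\bar u\|_{1,T}+\|J_TU\|_{j,F}\big).
\end{align*}
Since $\|\sigma\|_T\lesssim\|G_T\HH\rho^F\|_T$, we obtain
\[
  \|G_T\HH\rho^F\|_T\lesssim\log k\,\|u-\bar u\|_{1,T}+\|J_TU\|_{j,F}.
\]
We square and sum over $T$ and $F\in\facets_T$. Lemma~\ref{lem:coarse}, $C\lesssim\bar A$ and \eqref{eq:gamma} then give
\[
  \|\rho\|_{M^\partial}^2+\|\bar u\|_C^2\lesssim\nu(\log k)^2\|U\|_{\eps,h}^2\le\gamma(\log k)^2\|\mu\|_{A^\partial}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Only $d+1$ blocks contribute to the energy on an element, so $A\le(d+1)M$. With \eqref{eq:embed} this proves continuity.

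Given $U\in\VV_h$, let $U_\partial=\rho+E^\partial\bar u$ be the splitting from Theorem~\ref{thm:cond}. Then
\[
  U-E\bar u=\sum_F\HH\rho^F+U^\circ,
\]
where $\HH\rho^F\in\VV_F$ and $U^\circ$ is the $A$-orthogonal projection of $U-E\bar u$ onto $\VV_h^\circ$. Assign the part of $U^\circ$ on each element to the block of one of its facets. These parts are $A$-orthogonal to each other and to all $\HH\rho^F$. Therefore
\[
  \|U-E\bar u\|_M^2\le\|\rho\|_{M^\partial}^2+\|U^\circ\|_A^2\lesssim\|\rho\|_{M^\partial}^2+\|\bar u\|_C^2+\|U\|_A^2 .
\]
Stability follows from Theorem~\ref{thm:cond}, because $\|U_\partial\|_{A^\partial}\le\|U\|_A$ and $\gamma\gtrsim1$.
\end{proof}

\begin{remark}
We have corrected two normalizations in \cite[Section 6]{KLS}. The coarse form is first printed there with the factor $\nu^{-1}$, but is used with $\nu$. The final displays of Theorems 2 and 3 there carry $c_1$ in the upper bound, whereas the conditions asserted in those theorems put it in the lower bound. The latter change does not affect the condition number.
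\end{remark}

\subsection{Tangential outflow conditions}\label{sec:bc}

For $\GNT\ne\emptyset$ the preconditioners are modified as in \cite[Section 6.2]{KLS}. The second component of $E\bar u$ is set to zero on $\GNT$, and for a fixed $\alpha>0$
\[
  \|\bar u\|_{\bar A}^2:=\nu\|\eps(\bar u)\|_\Omega^2+\alpha\nu k^2h^{-1}\|\bar u_t\|_{\GNT}^2 .
\]

\begin{corollary}
With these changes, Theorems~\ref{thm:full} and~\ref{thm:cond} hold for $\GNT\ne\emptyset$. The constants may also depend on $\alpha$ and on the angles between the planar pieces of $\GNT$.
\end{corollary}

\begin{proof}
Now $J_TE\bar u$ equals $\bar u_t$ on $\GNT$ and zero elsewhere. By \eqref{eq:inv}, $\|\bar u_t\|_{j,F}\lesssim kh^{-1/2}\|\bar u_t\|_F$, so \eqref{eq:upper} still gives \eqref{eq:embed} up to a constant. The function from Lemma~\ref{lem:coarse} has $\bar u_t=0$ on $\GNT$ and is affected by neither change. The stability proofs therefore apply as written.
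\end{proof}

\section{Conclusions}

For $k\ge2$ we have bounded the condition numbers of both additive preconditioners of \cite{KLS} by a multiple of $\gamma(\log k)^2$, using a divergence-free stress in place of polynomial extensions. We do not address the growth of $\gamma$ in $k$, which \cite{KLS} also leaves open. Lemma~\ref{lem:stress} uses the mixed structure of the MCS energy, so we make no claim about the analogous preconditioners for HDG methods, which \cite{KLS} mentions in a remark.

\begin{thebibliography}{99}

\bibitem{BBF} D.~Boffi, F.~Brezzi and M.~Fortin, \emph{Mixed Finite Element Methods and Applications}, Springer, 2013.

\bibitem{B} S.~C. Brenner, Korn's inequalities for piecewise $H^1$ vector fields, \emph{Math. Comp.} 73 (2004), 1067--1087.

\bibitem{CG} B.~Cockburn and J.~Gopalakrishnan, A characterization of hybridized mixed methods for second order elliptic problems, \emph{SIAM J. Numer. Anal.} 42 (2004), 283--301.

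\bibitem{DGS} L.~Demkowicz, J.~Gopalakrishnan and J.~Sch\"oberl, Polynomial extension operators. Part I, \emph{SIAM J. Numer. Anal.} 46 (2008), 3006--3031; Part III, \emph{Math. Comp.} 81 (2012), 1289--1326.

\bibitem{GR} V.~Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.

\bibitem{G} J.~Gopalakrishnan, A Schwarz preconditioner for a hybridized mixed method, \emph{Comput. Methods Appl. Math.} 3 (2003), 116--134.

\bibitem{GLS1} J.~Gopalakrishnan, P.~L. Lederer and J.~Sch\"oberl, A mass conserving mixed stress formulation for the Stokes equations, \emph{IMA J. Numer. Anal.} 40 (2020), 1838--1874.

\bibitem{GLS2} J.~Gopalakrishnan, P.~L. Lederer and J.~Sch\"oberl, A mass conserving mixed stress formulation for Stokes flow with weakly imposed stress symmetry, \emph{SIAM J. Numer. Anal.} 58 (2020), 706--732.

\bibitem{H} N.~Heuer, Additive Schwarz method for the $p$-version of the boundary element method for the single layer potential operator on a plane screen, \emph{Numer. Math.} 88 (2001), 485--511.

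\bibitem{KLS} L.~Kogler, P.~L. Lederer and J.~Sch\"oberl, A conforming auxiliary space preconditioner for the mass conserving mixed stress method, arXiv:2207.08481, 2022.

\bibitem{SL} J.~Sch\"oberl and C.~Lehrenfeld, Domain decomposition preconditioning for high order hybrid discontinuous Galerkin methods on tetrahedral meshes, in \emph{Advanced Finite Element Methods and Applications}, Lect. Notes Appl. Comput. Mech. 66, Springer, 2013, 27--56.

\bibitem{TW} A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\bibitem{WH} T.~Warburton and J.~S. Hesthaven, On the constants in $hp$-finite element trace inverse inequalities, \emph{Comput. Methods Appl. Mech. Engrg.} 192 (2003), 2765--2773.

\bibitem{WTW} B.~I. Wohlmuth, A.~Toselli and O.~B. Widlund, An iterative substructuring method for Raviart--Thomas vector fields in three dimensions, \emph{SIAM J. Numer. Anal.} 37 (2000), 1657--1676.

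\bibitem{X} J.~Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, \emph{Computing} 56 (1996), 215--235.

\bibitem{XZ} J.~Xu and L.~Zikatanov, Algebraic multigrid methods, \emph{Acta Numer.} 26 (2017), 591--721.

\end{thebibliography}

\appendix

\section{Interpolation}\label{app:interp}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
By \eqref{eq:korn} there are rigid motions $r_T$ with $\|u-r_T\|_{1,T}\lesssim\|\eps(u)\|_T$. Put $\ell_F:=\Pi_F^1U_\partial$. Since $k\ge2$, on $F\in\facets_T$ we have
\[
  r_T-\ell_F=\Pi_F^1(r_T-u)+\Pi_F^1J_TU .
\]
In the definition of $\|g\|_{j,F}$, take the affine $\phi$ that equals $\Pi_F^1g$ on $F$ and vanishes at the opposite vertex. This shows $h^{-1/2}\|\Pi_F^1g\|_F\lesssim\|g\|_{j,F}$. With the scaled trace inequality $h^{-1/2}\|v\|_F\lesssim\|v\|_{1,T}$ and norm equivalence for affine functions, we get at every vertex $z$ of $F$
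\[
  h^{d-2}|r_T(z)-\ell_F(z)|^2\lesssim h^{-1}\|r_T-\ell_F\|_F^2\lesssim\|U\|_{\eps,T}^2 .
\]
The number of elements containing $z$ is bounded. As $\Omega$ is Lipschitz, they are connected through facets containing $z$. Hence any two of the values $r_T(z)$, $T\ni z$, and $\ell_F(z)$, $F\ni z$, differ by at most a constant times $\eta_z$, where
\[
  \eta_z^2:=h^{2-d}\sum_{T\ni z}\|U\|_{\eps,T}^2 .
\]

Let $Z_F$ be $\{0\}$ if $F\subset\Gamma_D$, the span of the normal if $F\subset\GNT$, and $\R^d$ otherwise. Then $\ell_F(z)\in Z_F$. For $Z_z:=\bigcap_{F\ni z}Z_F$ we have
\[
  \dist(a,Z_z)\lesssim\max_{F\ni z}\dist(a,Z_F)\qquad\forall a\in\R^d .
\]
Indeed, either $Z_z$ is one of the $Z_F$, or two of the $Z_F$ are distinct lines and the constant depends on their angle.

Define $\bar u(z)$ as the orthogonal projection onto $Z_z$ of $r_T(z)$ for any one $T\ni z$. The continuous piecewise linear function with these values satisfies the required boundary conditions, and $|r_T(z)-\bar u(z)|\lesssim\eta_z$ for every $T\ni z$. Thus
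\[
  \sum_T\|r_T-\bar u\|_{1,T}^2\lesssim h^{d-2}\sum_z\eta_z^2\lesssim\|U\|_{\eps,h}^2 .
\]
The triangle inequality gives the bound for $u-\bar u$. The bound for $\eps(\bar u)$ follows from $\eps(\bar u)=\eps(\bar u-r_T)$ on $T$.
\end{proof}

\section{Trace estimate}\label{app:trace}

\begin{proof}[Proof of Lemma~\ref{lem:facet}]
Map $T$ affinely to a fixed simplex of diameter one, using the Piola transformation for $\phi$. This preserves the degree, the condition $\div\phi=0$ and the pairing $(\phi_n,w)_F$. It changes $\|\phi\|_T\|w\|_{1,T}$ by a bounded factor. So let $T$ be that simplex and $h=1$. Let $a_0,\dots,a_d$ be its vertices and $\lambda_0,\dots,\lambda_d$ the barycentric coordinates, with $\lambda_0=0$ on $F$. Put
\[
  \delta:=k^{-4},\qquad m:=\min_{1\le i\le d}\lambda_i,\qquad\theta:=\frac{m}{\max(\lambda_0+m,\delta)} .
\]
The function $\theta$ is Lipschitz with values in $[0,1]$. It vanishes on $\partial T\setminus F$ and equals one on $F$ outside the strip $F_\delta:=F\cap\{m<\delta\}$, whose measure is $|F_\delta|\lesssim\delta$. Since $\div\phi=0$,
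\begin{equation}\label{eq:split}
  (\phi_n,w)_F=(\phi_n,(1-\theta)w)_{F_\delta}+(\phi,\theta\nabla w)_T+(\phi,w\nabla\theta)_T .
\end{equation}
For $d\le3$ the trace maps $H^1(T)$ continuously into $L^4(F)$. By H\"older's inequality and \eqref{eq:inv}, the first term is bounded by
\[
  \|\phi\|_F\,|F_\delta|^{1/4}\,\|w\|_{L^4(F)}\lesssim k\delta^{1/4}\|\phi\|_T\|w\|_{1,T}=\|\phi\|_T\|w\|_{1,T}.
\]
The second term obeys the same bound. It remains to show $\|w\nabla\theta\|_T\lesssim\log k\,\|w\|_{1,T}$, which is a Hardy inequality of classical type.

For $1\le i\le d$ let $r_i$ be the distance to $e_i:=\{x\in\R^d:\lambda_0=\lambda_i=0\}$, a line if $d=3$ and a point if $d=2$. For $x\in T$ and $j\notin\{0,i\}$, the point $x+\lambda_0(a_j-a_0)+\lambda_i(a_j-a_i)$ lies in $e_i$. Hence $r_i\le\lambda_0+\lambda_i$ on $T$, and almost everywhere
\[
  |\nabla\theta|\lesssim\frac1{\max(\lambda_0+m,\delta)}\le\sum_{i=1}^d\frac1{\max(r_i,\delta)} .
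\]
Extend $w$ to $H_0^1(B)$ with $\|\nabla w\|_B\lesssim\|w\|_{1,T}$, where $B$ is the ball of radius $2$ about $a_0$. On $B$ we have $r_i<3$. For $w\in C_c^\infty(B)$, the Cauchy--Schwarz inequality along any ray that leaves $e_i$ orthogonally gives
\[
  |w(r)|^2=\Big|\int_r^3\partial_sw\,ds\Big|^2\le\log\frac3r\int_0^3|\nabla w|^2\,s\,ds\qquad(0<r<3).
\]
Integration in polar ($d=2$) or cylindrical ($d=3$) coordinates about $e_i$ yields
\[
  \int_B\frac{w^2}{\max(r_i,\delta)^2}\le\|\nabla w\|_B^2\int_0^3\frac{r\log(3/r)}{\max(r,\delta)^2}\,dr
  =\Big(\frac14+\frac12\log\frac3\delta+\frac12\log^2\frac3\delta\Big)\|\nabla w\|_B^2 .
\]
By density this holds for all $w\in H_0^1(B)$. As $\delta=k^{-4}$ and $k\ge2$, the bracket is at most a constant times $(\log k)^2$. This bounds the last term in \eqref{eq:split} and completes the proof.
\end{proof}

\end{document}
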